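# Random fields with summable physical dependence are conditional expectations of i.i.d. fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X=(X_k)_{k\in\mathbb Z^d}$ be a centered stationary functional of an i.i.d. field whose physical dependence coefficients in $\mathbb L^2$ have a finite sum $\Delta_2$. We construct i.i.d. variables $Y_k$ such that $X_k=\mathbb E[Y_k|X]$ for every $k$ and $\|Y_0\|_2\le\Delta_2$. The analogous statement in $\mathbb L^p$ holds up to a constant for $1\le p<2$ and fails for $p>2$. Assuming only $\Delta_2<\infty$, we deduce Doob's inequality and the exact law of the iterated logarithm along every sequence of distinct sites. We also obtain Strassen's invariance principle when the sampled regions have negligible boundary, and the set-indexed invariance principle on every class where it holds for all i.i.d. fields with finite variance. An application is given to recursive density estimation.

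**MSC2020 subject classifications:** 60G60, 60E15, 60F15, 60F17, 62G07.

**Keywords and phrases:** Random fields, physical dependence measure, convex order, maximal inequality, law of the iterated logarithm, invariance principle, recursive estimator.

**Contents:** 1. Introduction. 2. Main results. 3. Preliminary lemmas. 4. Proofs of the main results. 5. Appendix.

## 1. Introduction

A recursive estimator is revised whenever an observation arrives. For spatial data, the order of arrival may have nothing to do with the geometry of the lattice. El Machkouri and Reding [9] consider an $\mathbb R^N$-valued field $(Z_k)_{k\in\mathbb Z^d}$ observed along an arbitrary sequence of sites $s_1,s_2,\dots$. They study, among others, the density estimator of Hall and Patil [12],

$$f_n=(1-\gamma_n)f_{n-1}+\gamma_nK_{h_n}(\cdot-Z_{s_n}),\qquad \gamma_n=\frac{w_n}{w_1+\dots+w_n},\tag{1.1}$$

where $K_h=h^{-N}K(\cdot/h)$ and $w_n,h_n>0$. They obtain its mean squared error and asymptotic normality. These results concern one sample size at a time. To follow the whole trajectory, one needs maximal inequalities and almost sure limit theorems along $s_1,s_2,\dots$.

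We address this question for Bernoulli fields

$$X_k=G(\varepsilon_{k-u};\,u\in\mathbb Z^d),\qquad k\in\mathbb Z^d,\tag{1.2}$$

where $\varepsilon=(\varepsilon_u)$ is i.i.d. and $G$ is measurable. For a function $F$ of $\varepsilon$, let $\delta_{u,p}(F)$ be the $\mathbb L^p$ norm of the change in $F$ when $\varepsilon_u$ is replaced by an independent copy. The physical dependence coefficients of Wu [23] and their sum are

$$\delta_{k,p}=\delta_{0,p}(X_k),\qquad \Delta_p=\Delta_p(X)=\sum_{k\in\mathbb Z^d}\delta_{k,p}.$$

El Machkouri, Volný and Wu [10] proved that $\Delta_2<\infty$ yields a Gaussian approximation for sums over finite sets of any shape. Results on trajectories have required either a special geometry or stronger assumptions. For $d=1$ and the natural order, Cuny [7] proved Strassen's invariance principle under Hannan's projective condition. Volný and Wang [22] proved the weak invariance principle on rectangles under a condition of the same type. For general Vapnik–Chervonenkis (VC) classes of index $V$, the invariance principle of [10] requires $\Delta_p<\infty$ for some $p>2(V-1)$, and larger classes require exponential moments. Giraudo [11] obtained bounded laws of the iterated logarithm under weighted summability conditions. Bonnerjee and Karmakar [4] study strong approximations under quantitative dependence assumptions.

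The difficulty is that a martingale decomposition fixes an order of the innovations, and the sampling order need not agree with it. If $\Delta_p<\infty$ for some $p>2$, the moment inequality of [10] and a theorem of Móricz [15] give a maximal inequality in any order. For $p=2$ this argument loses a logarithm.

We show that a field with $\Delta_2<\infty$ is the conditional expectation of a square-integrable i.i.d. field indexed by the same sites. Jensen's inequality then transfers every bound on a convex functional of that i.i.d. field, whatever the order or the geometry involved.

Other comparisons with independent variables are known. Shao [18] treats sums of negatively associated variables. An $m$-dependent field splits into independent subfamilies, at a cost growing with $m$ (see Janson [13]). Van Handel [21] shows that sub-Gaussian vectors are dominated in the convex order by Gaussian ones, which applies when $\Delta_\infty<\infty$. To our knowledge, the representation under $\Delta_2<\infty$ is new. Its proof combines the Hoeffding decomposition, as used by Efron and Stein [8], with an allocation by exponential clocks known from randomized rounding [5].

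## 2. Main results

Unless stated otherwise, $X$ is a real field of the form (1.2). We consider the assumption

**(H$_p$)** $X_0\in\mathbb L^p$, $\mathbb E[X_0]=0$ and $\Delta_p<\infty$.

**Theorem 1.** *Let $1\le p\le2$ and assume (H$_p$). Then $\varepsilon$ can be realized on a probability space carrying centered i.i.d. variables $(Y_k)_{k\in\mathbb Z^d}$ such that*

$$X_k=\mathbb E[Y_k\,|\,\varepsilon]\quad\text{for every }k\in\mathbb Z^d,\tag{2.1}$$

*with $\|Y_0\|_2\le\Delta_2$ if $p=2$ and $\|Y_0\|_p\le5\Delta_p$ if $p<2$. In particular, for every finite $\Gamma\subset\mathbb Z^d$ and every convex $\varphi:\mathbb R^\Gamma\to\mathbb R$,*

$$\mathbb E[\varphi((X_k)_{k\in\Gamma})]\le\mathbb E[\varphi((Y_k)_{k\in\Gamma})].\tag{2.2}$$

Under (H$_2$), the series $\sigma^2=\sum_k\mathbb E[X_0X_k]$ converges absolutely [10], and (2.2) forces $\mathbb E[Y_0^2]\ge\sigma^2$. A linear field with nonnegative coefficients has $\sigma^2=\Delta_2^2/2$. So the constant for $p=2$ is optimal within a factor $\sqrt2$.

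Theorem 1 follows from a result which involves neither stationarity nor a lattice.

**Theorem 2.** *Let $I$ and $U$ be countable, let $\varepsilon=(\varepsilon_u)_{u\in U}$ be independent, and let $(F_i)_{i\in I}$ be centered functions of $\varepsilon$ in $\mathbb L^p$, where $1\le p\le2$. Let $q_{i,u}\ge0$ satisfy $\sum_iq_{i,u}=1$ for every $u$, and put $U_i=\{u:q_{i,u}>0\}$. Assume that $\delta_{u,p}(F_i)=0$ for $u\notin U_i$ and that*

$$v_i:=\sum_{u\in U_i}q_{i,u}^{1-p}\,\delta_{u,p}(F_i)^p<\infty\quad\text{for every }i.$$

*Then $\varepsilon$ can be realized together with independent centered variables $(Y_i)_{i\in I}$ such that $F_i(\varepsilon)=\mathbb E[Y_i|\varepsilon]$ and*

$$\|Y_i\|_2^2\le v_i-\|F_i\|_2^2\quad(p=2),\qquad \|Y_i\|_p\le\|F_i\|_p+4v_i^{1/p}\quad(p<2).$$

*For $p=2$, the $F_i$ may take values in a separable Hilbert space. If $I=U=\mathbb Z^d$, the $\varepsilon_u$ are i.i.d. and $q_{i,u}$ depends only on $i-u$, then $Y_i$ and $Y_j$ have the same law whenever $F_j$ is the translate of $F_i$ by $j-i$.*

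We call *enumeration* any deterministic sequence $(s_n)_{n\ge1}$ of distinct sites. It need not exhaust $\mathbb Z^d$. We write

$$\Lambda_n=\{s_1,\dots,s_n\},\quad S(\Gamma)=\sum_{k\in\Gamma}X_k,\quad S_n=S(\Lambda_n),\quad \sigma_n=\|S_n\|_2,$$

and $a_n=(2n\,\mathrm{LL}n)^{1/2}$, where $\mathrm{LL}n=\log\log\max(n,e^e)$.

**Theorem 3.** *Let $(s_n)$ be any enumeration.*

*(i) Under (H$_2$), if $\sum c_i^2<\infty$ then $\sum c_iX_{s_i}$ converges almost surely and*

$$\mathbb E\Big[\sup_n\Big|\sum_{i\le n}c_iX_{s_i}\Big|^2\Big]\le4\Delta_2^2\sum_ic_i^2.$$

*(ii) Under (H$_2$), $\mathbb E[\sup_n|S_n|/a_n]\le C\Delta_2$ with a universal constant $C$, and*

$$\limsup_{n\to\infty}\Big(\frac{\pm S_n}{a_n}-\frac{\sigma_n}{\sqrt n}\Big)=0\quad\text{a.s.}$$

*In particular, if $\liminf\sigma_n^2/n>0$ then $\limsup\pm S_n/(2\sigma_n^2\,\mathrm{LL}n)^{1/2}=1$ almost surely.*

*(iii) Under (H$_p$) with $1<p<2$, $S_n=o(n^{1/p})$ almost surely.*

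Let $|\cdot|$ be the supremum norm on $\mathbb Z^d$, and let $\partial\Lambda$ be the set of points of $\Lambda$ at distance one from its complement.

**Theorem 4.** *Assume (H$_2$) and $|\partial\Lambda_n|=o(n)$. Then $(S_n)$ can be realized together with a standard Brownian motion $B$ so that*

$$S_n-B(\sigma^2n)=o(a_n)\quad\text{a.s.}$$

*Moreover, the polygonal line through the points $(i/n,S_i/\sqrt n)$, $0\le i\le n$, converges in law to $\sigma B$ in $C[0,1]$.*

Next, let $\lambda$ be the Lebesgue measure. Let $\mathcal A$ be a class of Borel subsets of $[0,1]^d$ which is totally bounded for $\rho(A,A')=\lambda(A\triangle A')^{1/2}$. With $R_k=k-[0,1)^d$, define

$$W_n^X(A)=n^{-d/2}\sum_{k\in\{1,\dots,n\}^d}\lambda(nA\cap R_k)X_k.$$

We say that $X$ satisfies the invariance principle on $\mathcal A$ if $W_n^X$ converges in law to $\sigma W$ in the space of uniformly continuous functions on $\mathcal A$, with the supremum norm. Here $W$ is centered Gaussian with covariance $\lambda(A\cap A')$. Let $N_{[\,]}(r)$ be the least number of pairs of Borel sets $A^-\subset A^+$ with $\lambda(A^+\setminus A^-)\le r$ needed to bracket all members of $\mathcal A$.

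**Theorem 5.** *If every centered i.i.d. field with finite variance satisfies the invariance principle on $\mathcal A$, then so does every field satisfying (H$_2$). This is the case if $\mathcal A$ is a VC class, or if $\int_0^1(r^{-1}\log N_{[\,]}(r))^{1/2}dr<\infty$.*

For VC classes, this replaces the condition $p>2(V-1)$ of [10] by $p=2$. The second case extends the theorem of Alexander and Pyke [1] and Bass [2] to dependent fields with no additional moment. It covers, for example, the convex subsets of the unit square.

The next result shows that the range of $p$ in Theorem 1 is optimal. It also shows that Theorem 3(ii) cannot be obtained from a projective condition such as Hannan's, which martingale differences satisfy.

**Proposition 1.** *Let $d=1$.*

*(i) There is a field satisfying (H$_r$) for every finite $r\ge1$ which has no representation (2.1) with i.i.d. $Y_k\in\mathbb L^p$, for any $p>2$.*

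*(ii) There are a martingale difference sequence of the form (1.2), with all moments finite, and an enumeration such that $\limsup|S_n|/a_n=\infty$ almost surely.*

Finally we return to (1.1). No assumption on joint densities is needed.

**Corollary 1.** *Let $Z$ be a square-integrable $\mathbb R^N$-valued Bernoulli field with $\Delta_2(Z)<\infty$ and marginal density $f\in L^2(\mathbb R^N)$. Let $K\in L^1\cap L^2$ satisfy $\int K=1$ and $\nabla K\in L^2$. If $h_n\to0$, $\sum w_n=\infty$ and $\sum\gamma_n^2h_n^{-N-2}<\infty$, then for every enumeration $\|f_n-f\|_{L^2}\to0$ almost surely.*

This covers the usual choice $w_n=1$, $h_n=n^{-1/(N+4)}$.

## 3. Preliminary lemmas

We first work in the setting of Theorem 2. For $A\subset U$, let $E_A$ be the operator which integrates out the coordinates in $A$, and let $D_u=\mathrm{Id}-E_{\{u\}}$. These operators commute, and $\|D_uF\|_p\le\delta_{u,p}(F)$.

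Every $F\in\mathbb L^2$, real or Hilbert-valued, has an orthogonal Hoeffding decomposition $F=\sum_JF_J$ over the finite sets $J\subset U$. Here $F_\emptyset=\mathbb E[F]$, the function $F_J$ depends only on the coordinates in $J$, and $E_AF_J=0$ whenever $A$ meets $J$. Consequently

$$\delta_{u,2}(F)^2=2\|D_uF\|_2^2=2\sum_{J\ni u}\|F_J\|_2^2\tag{3.1}$$

and

$$\delta_{u,2}(F-E_AF)\le\min\{\delta_{u,2}(F),\,2\|F-E_AF\|_2\}.\tag{3.2}$$

**The coupling.** Give each $i\in I$ a standard exponential variable $T_i$ and its own copy $\varepsilon^{(i)}$ of the whole family of innovations, all these objects being independent. For fixed $u$, the variables $T_i/q_{i,u}$ are independent exponentials with total rate one. Their minimum is therefore almost surely attained at a unique index $\iota(u)$. We say that $\iota(u)$ *wins* $u$, and we define

$$\varepsilon_u=\varepsilon_u^{(\iota(u))}.\tag{3.3}$$

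For finite $J\subset U_i$, put

$$\kappa_{i,J}=\sum_{j\ne i}\max_{u\in J}\frac{q_{j,u}}{q_{i,u}}\ \le\ \sum_{u\in J}\Big(\frac1{q_{i,u}}-1\Big),\tag{3.4}$$

where an empty maximum is zero.

**Lemma 1.** *The family (3.3) has the prescribed law and is independent of $T=(T_i)$. For finite $J\subset U_i$ and $F\in\mathbb L^2$,*

$$\mathbb P(i\text{ wins every }u\in J\,|\,T_i)=e^{-\kappa_{i,J}T_i}\tag{3.5}$$

*and*

$$\mathbb E\big[(1+2\kappa_{i,J})e^{-\kappa_{i,J}T_i}F_J(\varepsilon^{(i)})\,\big|\,\varepsilon\big]=F_J(\varepsilon).\tag{3.6}$$

*Proof of Lemma 1.* Given $T$, formula (3.3) selects one entry for each $u$ from the independent array $(\varepsilon_u^{(i)})$. The conditional law of $\varepsilon$ is thus the prescribed one, whatever $T$. Moreover, given $T$, the unselected entries are independent of $\varepsilon$.

The index $i$ wins all of $J$ exactly when $T_j>T_i\max_{u\in J}(q_{j,u}/q_{i,u})$ for every $j\ne i$. This gives (3.5).

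Conditioning $F_J(\varepsilon^{(i)})$ on $(T,\varepsilon)$ integrates out the coordinates which $i$ has lost. Hence

$$\mathbb E[F_J(\varepsilon^{(i)})\,|\,T,\varepsilon]=F_J(\varepsilon)\,\mathbf 1\{i\text{ wins every }u\in J\}.$$

Since $T$ is independent of $\varepsilon$, (3.6) follows from (3.5) and the identity $\mathbb E[e^{-2\kappa T_i}]=(1+2\kappa)^{-1}$. □

For a function $F$ of the coordinates in $U_i$, we define

$$\mathcal Y_iF=\sum_{J\subset U_i}(1+2\kappa_{i,J})e^{-\kappa_{i,J}T_i}F_J(\varepsilon^{(i)})\tag{3.7}$$

whenever the series converges in $\mathbb L^2$. The next lemma is needed only for $p<2$ and is proved in Section 5.

**Lemma 2.** *If $F$ is real, bounded and depends on finitely many coordinates of $U_i$, then for $1\le p\le2$,*

$$\|\mathcal Y_iF\|_p\le\|F\|_p+4\Big(\sum_{u\in U_i}q_{i,u}^{1-p}\|D_uF\|_p^p\Big)^{1/p}.\tag{3.8}$$

Almost sure bounds survive conditioning in the following form.

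**Lemma 3.** *Let $(Y_i)_{i\ge1}$ be centered and i.i.d., let $\mathcal G$ be any σ-algebra, and put $\Sigma_n=\sum_{i\le n}\mathbb E[Y_i|\mathcal G]$. If $Y_1\in\mathbb L^2$ and $0<\eta\le1$, then almost surely*

$$\limsup_{n\to\infty}\ a_n^{-1}\max\{|\Sigma_b-\Sigma_{b'}|:0\le b'\le b\le n,\ b-b'\le\eta n\}\le\sqrt\eta\,\|Y_1\|_2.\tag{3.9}$$

*If $Y_1\in\mathbb L^p$ with $1<p<2$, then $\Sigma_n=o(n^{1/p})$ almost surely.*

*Proof of Lemma 3.* Let $(\pi_n)$ be seminorms, each involving finitely many coordinates, such that $\sup_n\pi_n(Y)$ is integrable. For $n\ge m$, Jensen's inequality gives $\pi_n(\mathbb E[Y|\mathcal G])\le\mathbb E[\sup_{l\ge m}\pi_l(Y)|\mathcal G]$. By dominated convergence,

$$\limsup_n\pi_n(\mathbb E[Y|\mathcal G])\le\mathbb E[\limsup_n\pi_n(Y)\,|\,\mathcal G].$$

Both conclusions hold for the partial sums of $Y$ itself, by Strassen's functional law [19] and the Marcinkiewicz–Zygmund law. It remains to check that $\sup_n|Y_1+\dots+Y_n|/b_n$ is integrable, where $b_n=a_n$ for $p=2$ and $b_n=n^{1/p}$ otherwise.

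This supremum is almost surely finite. By [14, Corollary 6.12], it is then integrable if and only if $\sup_n|Y_n|/b_n$ is. The latter holds because

$$\mathbb P(\sup_n|Y_n|/b_n>x)\le\sum_n\mathbb P(|Y_1|^p>nx^p)\le x^{-p}\,\mathbb E[|Y_1|^p].\qquad\square$$

Call a centered Bernoulli field *elementary* if it is bounded, if $X_0$ depends only on $(\varepsilon_u)_{|u|\le m}$ for some $m$, and if $\|\sum c_kX_k\|_2\ge\theta\|c\|_2$ for some $\theta>0$ and all finitely supported $c$.

**Lemma 4.** *Assume (H$_2$), and adjoin an independent random sign to each innovation. For every $\eta>0$ there is an elementary field $X'$ with $\Delta_2(X-X')\le\eta$. For an elementary field $X'$ there is $C$ such that, for all finite nonempty $\Gamma$, all $x>0$ and all finitely supported $c\neq0$,*

$$\mathbb P\Big(\Big|\sum_{k\in\Gamma}X'_k\Big|>x\Big)\le Ce^{-x^2/(C|\Gamma|)},\tag{3.10}$$

$$\sup_y\Big|\mathbb P\Big(\frac{\sum c_kX'_k}{\|\sum c_kX'_k\|_2}\le y\Big)-\Phi(y)\Big|\le C\frac{\|c\|_\infty}{\|c\|_2},\tag{3.11}$$

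*where $\Phi$ is the standard normal distribution function.*

*Proof of Lemma 4.* Let $X_k^m=\mathbb E[X_k|\varepsilon_u,|u-k|\le m]$. By (3.2) and dominated convergence, $\Delta_2(X-X^m)\to0$. For fields whose value at the origin depends on $(2m+1)^d$ innovations, $\Delta_2$ is at most $2(2m+1)^d$ times the $\mathbb L^2$ norm. So we may truncate and recenter $X^m$ at an arbitrarily small cost. Adding a small multiple of the random sign at site $k$ gives the lower bound on variances.

For (3.10), apply Hoeffding's inequality in each residue class modulo $2m+1$. For (3.11), use the theorem of Chen and Shao [6]: if a finite centered $2m$-dependent field $(\xi_k)$ has a sum of variance one, the Kolmogorov distance from this sum to the normal law is at most $C(m,d)\sum\mathbb E[|\xi_k|^3]$. □

## 4. Proofs of the main results

*Proof of Theorem 2.* Realize $\varepsilon$ by (3.3), and first let $p=2$. By (3.1), only nonempty sets $J\subset U_i$ occur in the decomposition of $F_i$. The terms of (3.7) are orthogonal, so (3.4) and (3.1) give

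$$\|\mathcal Y_iF_i\|_2^2=\sum_J(1+2\kappa_{i,J})\|F_{i,J}\|_2^2\le\sum_J\Big(2\sum_{u\in J}\frac1{q_{i,u}}-1\Big)\|F_{i,J}\|_2^2=v_i-\|F_i\|_2^2.$$

Thus $Y_i=\mathcal Y_iF_i$ is well defined. It is a function of $(T_i,\varepsilon^{(i)})$ alone, so the $Y_i$ are independent. Summing (3.6) over $J$ gives $\mathbb E[Y_i|\varepsilon]=F_i(\varepsilon)$, and in particular $\mathbb E[Y_i]=0$.

Now let $p<2$. Bounded functions of finitely many coordinates of $U_i$ approximate $F_i$ in the norm on the right of (3.8). Indeed, conditioning on finitely many coordinates is a contraction which commutes with each $D_u$, so these conditional expectations converge to $F_i$ in that norm by dominated convergence. On functions of a fixed finite set of coordinates the norm is equivalent to the $\mathbb L^p$ norm, and we may truncate.

By Lemma 2, $\mathcal Y_i$ extends continuously to $F_i$. The bound (3.8), the identity $\mathbb E[\mathcal Y_iF|\varepsilon]=F(\varepsilon)$ and measurability with respect to $(T_i,\varepsilon^{(i)})$ all pass to the limit.

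In the translation-invariant case, $\kappa_{i+w,J+w}=\kappa_{i,J}$. Hence (3.7) commutes with translations, which proves the last assertion. □

*Proof of Theorem 1.* Revealing the innovations one at a time writes $X_0$ as a sum of martingale differences, each a conditional expectation of one $D_uX_0$. So $\|X_0\|_p\le\Delta_p$, and we may assume $\Delta_p>0$. Apply Theorem 2 with $F_k=X_k$ and

$$q_{k,u}=\delta_{k-u,p}/\Delta_p.\tag{4.1}$$

Then $v_k=\Delta_p^p$. Inequality (2.2) is Jensen's inequality. □

We shall often use the consequence $\|\sum c_kX_k\|_2\le\Delta_2\|c\|_2$.

*Proof of Theorem 3.* The inequality in (i) follows from (2.2), Doob's inequality for $Y$ and monotone convergence. Applied to the tails of the series, it gives almost sure convergence. Part (iii) follows from Lemma 3. The moment bound in (ii) follows from (2.2) and Pisier's inequality $\mathbb E[\sup_n|\sum_{i\le n}Y_{s_i}|/a_n]\le C\|Y_0\|_2$ for centered i.i.d. variables [17].

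Let $\ell(X)=\limsup(S_n/a_n-\sigma_n/\sqrt n)$. Since $X$ can be replaced by $-X$, it suffices to prove $\ell(X)=0$. By (3.9) with $\eta=1$, we have $|\ell(X)-\ell(X')|\le2\Delta_2(X-X')$ almost surely. By Lemma 4 we may therefore assume that $X$ is elementary. Fix $0<\eta<1/2$.

*Upper bound.* Let $n_j=\lceil(1+\eta)^j\rceil$. By (3.11),

$$\mathbb P\big(S_{n_j}>(1+\eta)\sigma_{n_j}(2\,\mathrm{LL}n_j)^{1/2}\big)=O\big(j^{-(1+\eta)^2}+n_j^{-1/2}\big),$$

which is summable. For $n_j\le n<n_{j+1}$ we have $n-n_j\le\eta n$, and so $\sigma_{n_j}\le\sigma_n+\Delta_2\sqrt{\eta n}$. The Borel–Cantelli lemma and (3.9) yield $\ell(X)\le4\Delta_2\sqrt\eta$.

*Lower bound.* Now let $n_j=M^j$, with an integer $M\ge(4m+1)^d/\eta$. Let $\Gamma_j$ consist of the sites of $\Lambda_{n_j}$ at distance more than $2m$ from $\Lambda_{n_{j-1}}$. The sums $S(\Gamma_j)$ are independent, and $|\Lambda_{n_j}\setminus\Gamma_j|\le\eta n_j$. By (3.11), the events

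$$S(\Gamma_j)>(1-\eta)\|S(\Gamma_j)\|_2(2\,\mathrm{LL}n_j)^{1/2}$$

have probability at least $1/j$ for large $j$. So infinitely many of them occur.

By (3.10), $|S(\Lambda_{n_j}\setminus\Gamma_j)|\le C'\sqrt\eta\,a_{n_j}$ eventually, with $C'$ independent of $\eta$. Also $\|S(\Gamma_j)\|_2\ge\sigma_{n_j}-\Delta_2\sqrt{\eta n_j}$. Hence $\ell(X)\ge-(C'+2\Delta_2)\sqrt\eta$. Letting $\eta\to0$ finishes the proof. □

Two further consequences are needed for the invariance principles. The first is a weighted form of the central limit theorem of [10].

**Lemma 5.** *Assume (H$_2$). Let $c_n$ be finitely supported weights with $\sup_n\|c_n\|_2<\infty$ and $\|c_n\|_\infty\to0$. If the variance of $\sum_kc_{n,k}X_k$ tends to $s^2$, then this sum converges in law to $\mathcal N(0,s^2)$.*

*Proof of Lemma 5.* For an elementary field, the Lévy distance between the sum and the centered normal law with the same variance tends to zero. This follows from (3.11) along subsequences where $\|c_n\|_2$ stays away from zero, and is clear along those where $\|c_n\|_2\to0$. Replacing $X$ by the field $X'$ of Lemma 4 changes the sum by at most $\eta\|c_n\|_2$ in $\mathbb L^2$. □

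**Lemma 6.** *Assume (H$_2$). If $\Lambda'_n\subset\Lambda_n$ is a nondecreasing sequence with $|\Lambda_n\setminus\Lambda'_n|=o(n)$, then $S_n-S(\Lambda'_n)=o(a_n)$ almost surely.*

*Proof of Lemma 6.* The sets $\Lambda'_n$ are initial segments of a second enumeration, so (3.9) applies to both sequences. Taking $\eta=1$ there and using Lemma 4, we may assume that $X$ is elementary. Fix $0<\eta<1/2$. Along $n_j=\lceil(1+\eta)^j\rceil$, the conclusion follows from (3.10) and the Borel–Cantelli lemma.

For large $j$ and $n_j\le n<n_{j+1}$, each of the two sets gains at most $2\eta n$ sites between times $n_j$ and $n$. Thus (3.9) gives $\limsup|S_n-S(\Lambda'_n)|/a_n\le2\sqrt{2\eta}\,\Delta_2$. Let $\eta\to0$. □

*Proof of Theorem 4.* We may assume $\Delta_2>0$.

*First part: cubes of fixed size.* Tile $\mathbb Z^d$ by the translates of $\{1,\dots,L\}^d$ under $L\mathbb Z^d$. For a cube $Q$ of the tiling and $k\in Q$, put

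$$F_k=X_k-\mathbb E[X_k|\varepsilon_u,u\in Q],\qquad \zeta_Q=\sum_{k\in Q}(X_k-F_k).$$

The $\zeta_Q$ are centered and i.i.d. Denote their variance by $L^d\beta_L^2$, with $\beta_L\ge0$. Apply Theorem 2 to $(F_k)$ with the weights (4.1). By (3.2),

$$v_k\le\Delta_2\sum_w\min\{\delta_{w,2},\,2\|F_k\|_2\}.$$

This is at most $\Delta_2^2$, and it tends to zero as the distance from $k$ to the complement of its cube tends to infinity. Hence

$$\eta_L^2:=L^{-d}\sum_{k\in Q}v_k\longrightarrow0\qquad(L\to\infty).$$

The differences $S(Q)-\zeta_Q$ are the conditional expectations of the i.i.d. variables $\sum_{k\in Q}Y_k$, whose variance is at most $L^d\eta_L^2$. Since $L^{-d}\|S(Q)\|_2^2\to\sigma^2$, we get $\beta_L^2\to\sigma^2$.

Let $M_n^L=\sum_{Q\subset\Lambda_n}\zeta_Q$. At most $|\partial\Lambda_n|$ cubes meet $\Lambda_n$ without being contained in it. By Lemma 6, their sites contribute $o(a_n)$ to $S_n$. Lemma 3, applied to the cubes in their order of completion, then gives

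$$\limsup_n|S_n-M_n^L|/a_n\le\eta_L\quad\text{a.s.}\tag{4.2}$$

*Second part: cubes of growing size.* Choose $L_l$ with $\eta_{L_l}<1/l$ and $|\beta_{L_l}^2-\sigma^2|<1/l$. Let $n_l$ be integers with $n_{l+1}\ge2n_l$, to be fixed below. Put $M_n=0$ for $n\le n_1$. For $n_l<n\le n_{l+1}$, put

$$M_n=M_{n_l}+\sum_{Q\subset\Lambda_n\setminus\Lambda_{n_l}}\zeta_Q,$$

where the cubes have side $L_l$. All cubes used are disjoint, so $(M_n)$ has independent centered increments.

By Skorokhod embedding, $(M_n)$ has the law of $(B(\tau_n))$. Here $\tau_n$ is a sum of independent times, one for each cube used. The times attached to cubes of stage $l$ have a common law with mean $L_l^d\beta_{L_l}^2$.

We take $n_l$ so large that each of the following holds with probability at least $1-2^{-l}$.

(a) $|S_n-M_n^{L_l}|\le a_n/l$ for all $n\ge n_l$. This is possible by (4.2).

(b) Take the cubes of side $L_l$ which meet $\Lambda_{n_l}$ and are completed after time $n_l$, in order of completion. All partial sums of their $\zeta_Q$ are bounded in absolute value by $\sqrt{n_l}/l$. This is possible by Kolmogorov's inequality, since there are at most $|\partial\Lambda_{n_l}|$ such cubes.

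(c) $|\tau_n-\tau_{n_l}-\sigma^2(n-n_l)|\le2n/l$ for $n_l<n\le n_{l+1}$. Indeed, the cubes used cover $\Lambda_n\setminus\Lambda_{n_l}$ except for at most $L_l^d(|\partial\Lambda_n|+|\partial\Lambda_{n_l}|)$ sites. So the strong law for the times of stage $l$ gives (c) for large $n_l$, whatever the value of $n_{l+1}$.

By the Borel–Cantelli lemma, each property holds for all large $l$. From (a) and (b),

$$|(S_n-S_{n_l})-(M_n-M_{n_l})|\le3a_n/l\qquad(n_l<n\le n_{l+1}).$$

Since $n_l$ grows at least geometrically, summing over the stages gives $S_n-M_n=o(a_n)$. Likewise (c) gives $\tau_n/n\to\sigma^2$. Strassen's functional law for $B$ then implies $B(\tau_n)-B(\sigma^2n)=o(a_n)$. The laws of $(S,M)$ and $(B\circ\tau,B)$ can be joined along their common marginal [3, Lemma A1]. This proves the first assertion.

*Third part: convergence in law.* The modulus of continuity of the polygonal line is a seminorm. By (2.2), its expectation for $X$ is at most that for $Y$. Donsker's theorem for $Y$, with the uniform integrability supplied by Doob's inequality, therefore gives tightness. Uniformly in $n\ge m$, the boundary condition gives

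$$\mathbb E[S_mS_n]=\sum_u\mathbb E[X_0X_u]\,|\{k\in\Lambda_m:k+u\in\Lambda_n\}|=\sigma^2m+o(m).$$

Lemma 5 identifies the finite-dimensional limits. □

*Proof of Theorem 5.* A linear combination of values of $W_n^X$ has the form $\sum c_{n,k}X_k$, where $c_{n,k}=n^{d/2}\int_{R_k/n}g$ for a bounded function $g$ supported in $[0,1]^d$. We have $\|c_n\|_2^2\le\int g^2$, $\|c_n\|_\infty\to0$ and $\sum_kc_{n,k}c_{n,k+u}\to\int g^2$ for every $u$. So the variance tends to $\sigma^2\int g^2$, and Lemma 5 gives finite-dimensional convergence.

For tightness, subtract an independent copy from the field $Y$ of Theorem 1. This makes $Y$ symmetric and preserves (2.1). Let $\omega_\eta$ denote the modulus of continuity for $\rho$ at scale $\eta$, and put

$$t_{n,\eta}=\inf\{t:\mathbb P(\omega_\eta(W_n^Y)>t)\le1/24\}.$$

By (2.2) and the Hoffmann-Jørgensen inequality [14, Proposition 6.8],

$$\mathbb E[\omega_\eta(W_n^X)]\le\mathbb E[\omega_\eta(W_n^Y)]\le6n^{-d/2}\,\mathbb E\Big[\max_{k\in\{1,\dots,n\}^d}|Y_k|\Big]+6t_{n,\eta}.$$

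The first term tends to zero because $Y_0\in\mathbb L^2$. The invariance principle for $Y$ gives $\lim_{\eta\to0}\limsup_nt_{n,\eta}=0$. This proves the first assertion.

Under the bracketing condition, the invariance principle for i.i.d. fields with finite variance is the theorem of [1].

Let $\mathcal A$ be a VC class and let $Y$ be centered, i.i.d. and square-integrable. The $L^2$ covering numbers of $\mathcal A$ are polynomial, uniformly over probability measures [20, Theorem 2.6.4]. Write

$$\lambda(nA\cap R_k)=\int_{[0,1)^d}\mathbf 1\{k-z\in nA\}\,dz.$$

Restrict to a countable dense subclass, and apply symmetrization and Dudley's entropy bound for each $z$. This gives

$$\mathbb E[\sup_A|W_n^Y(A)|]\le C(\mathcal A)\|Y_0\|_2.$$

By truncation, tightness therefore reduces to bounded $Y$. In that case the increments of $W_n^Y$ are sub-Gaussian for $\rho$, uniformly in $n$, and Dudley's bound gives tightness. Finite-dimensional convergence was proved above. □

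*Proof of Corollary 1.* Apply Theorem 2 in $L^2(\mathbb R^N)$ to $F_{s_i}=K_{h_i}(\cdot-Z_{s_i})-K_{h_i}*f$, with $F_k=0$ at unvisited sites and the weights (4.1) of $Z$. Since

$$\|K_h(\cdot-z)-K_h(\cdot-z')\|_{L^2}\le h^{-N/2-1}\|\nabla K\|_{L^2}\|z-z'\|,$$

we have $v_{s_i}\le\Delta_2(Z)^2\|\nabla K\|_{L^2}^2h_i^{-N-2}$. As in Theorem 3(i), the series $\sum\gamma_iF_{s_i}$ converges almost surely. Kronecker's lemma gives $\|f_n-\mathbb E[f_n]\|_{L^2}\to0$. Finally $K_h*f\to f$ in $L^2$ as $h\to0$, so $\mathbb E[f_n]\to f$ by Toeplitz's lemma. □

## 5. Appendix

*Proof of Lemma 2.* Label the coordinates on which $F$ depends by $1,\dots,m$, and let $\mu$ be their joint law. Write $q_u=q_{i,u}$, $\kappa_J=\kappa_{i,J}$ and $r_{j,u}=q_{j,u}/q_u$.

Let $A(t)$ be the random set of those coordinates which $i$ loses when $T_i=t$. Let $P_t$ be the average of the operators $E_{A(t)}$. It is a contraction on every $L^p(\mu)$, and by (3.5) it multiplies the $J$-th Hoeffding component by $e^{-t\kappa_J}$. Since $E_AD_u=0$ for $u\in A$,

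$$\|P_tD_u\|_{L^1\to L^1}\le2\,\mathbb P(u\notin A(t))=2e^{-t(1/q_u-1)}.$$

Define

$$H_u=\sum_{j\ne i}\int_0^{r_{j,u}}E_{\{w<u\,:\,r_{j,w}>s\}}\,ds.$$

This operator has norm at most $1/q_u$ on $L^1(\mu)$. It multiplies the $J$-th component by

$$b_{u,J}=\sum_{j\ne i}\Big(r_{j,u}-\max_{w\in J,\,w<u}r_{j,w}\Big)_+\in[0,1/q_u].$$

Telescoping the running maximum gives $\sum_{u\in J}b_{u,J}=\kappa_J$.

For $g=(g_u)_{u\le m}$, put $Rg(t)=\sum_uq_uH_uP_tD_ug_u$, viewed as a function under the measure $e^{-t}dt\otimes\mu$. The preceding bounds give

$$\|Rg\|_1\le2\sum_u\|g_u\|_1\int_0^\infty e^{-t/q_u}dt=2\sum_uq_u\|g_u\|_1.$$

By orthogonality and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|Rg\|_2^2&=\sum_J\frac{\|\sum_{u\in J}q_ub_{u,J}\,g_{u,J}\|_2^2}{1+2\kappa_J}\\&\le\sum_J\frac{\kappa_J}{1+2\kappa_J}\sum_{u\in J}q_u^2b_{u,J}\|g_{u,J}\|_2^2\le\frac12\sum_uq_u\|g_u\|_2^2.\end{aligned}$$

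Both bounds hold for complex functions. The Riesz–Thorin theorem gives $\|Rg\|_p\le2(\sum_uq_u\|g_u\|_p^p)^{1/p}$.

Take $g_u=D_uF/q_u$. Then $Rg(t)=\sum_J\kappa_Je^{-t\kappa_J}F_J$, so $\mathcal Y_iF$ is the function $P_tF+2Rg(t)$ evaluated at $(T_i,\varepsilon^{(i)})$. This proves (3.8). □

*Proof of Proposition 1.* (i) Let $\varepsilon_k=(g_{m,k})_{m\ge1}$ have independent standard normal entries, and let $b_m=\lceil\exp(16^m)\rceil$. Define

$$V_{m,k}=b_m^{-1/2}\sum_{u=0}^{b_m-1}g_{m,k-u},\qquad X_k^{(m)}=2^{-m}b_m^{-1/2}(V_{m,k}^2-1),\qquad X_k=\sum_mX_k^{(m)}.$$

The field $X^{(m)}$ has $b_m$ nonzero dependence coefficients, each at most $C_r2^{-m}/b_m$ in $\mathbb L^r$. So (H$_r$) holds for every finite $r$.

Suppose that (2.1) holds with $Y_0\in\mathbb L^p$, $p>2$. Since $X^{(m)}$ is a conditional expectation of $X$, Jensen's inequality gives, with $b=b_m$,

$$\mathbb E\Big[\Big(b^{-1/2}\sum_{k=1}^bX_k^{(m)}-4^m\Big)_+\Big]\le\mathbb E\Big[\Big(b^{-1/2}\sum_{k=1}^bY_k-4^m\Big)_+\Big].\tag{5.1}$$

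The normalized sum on the left is at least $2^{-m}(\bar V^2-1)$, where $\bar V=b^{-1}\sum_{k=1}^bV_{m,k}$ is centered Gaussian with variance at least $1/2$. So the left side of (5.1) is at least $\exp(-C8^m)$.

The Fuk–Nagaev inequality [16] gives

$$\mathbb P\Big(b^{-1/2}\sum_{k=1}^bY_k>x\Big)\le e^{-cx^2}+Cb^{1-p/2}x^{-p},$$

with constants depending only on $p$ and the law of $Y_0$. Integrating over $x>4^m$ bounds the right side of (5.1) by $C\exp(-c'16^m)$. This is a contradiction for large $m$.

(ii) Let $b_m=2^{2^{m+1}}$. Let $\varepsilon_k$ consist of a standard normal variable $g_k$ and Bernoulli variables $\xi_{m,k}$, $m\ge1$, with parameters $2^{-m}/b_m$, all independent. Put

$$V_k=\sum_{m\ge1}m\,\mathbf 1\{\xi_{m,u}=1\text{ for some }u\in[k-2b_m,k)\},\qquad X_k=g_kV_k.$$

The $m$-th indicator has mean at most $2^{1-m}$. So $X$ is a martingale difference sequence with all moments finite.

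Place integer intervals $G_2,I_2,G_3,I_3,\dots$ consecutively, with $|G_j|=b_m$ and $|I_j|=2^j$ for $2^m\le j<2^{m+1}$. Enumerate $\bigcup I_j$ in increasing order. The events

$$\mathcal E_j=\{\xi_{m,u}=1\text{ for some }u\in G_j\}$$

are independent and have probability at least $2^{-m-1}$. Hence infinitely many of them occur. On $\mathcal E_j$, we have $V_k\ge m$ throughout $I_j$.

Given $\xi$, the sums $S(I_j)$ are independent centered Gaussian variables. Therefore $|S(I_j)|\ge m2^{j/2}$ infinitely often. At both ends of $I_j$, however, $a_n=O(\sqrt m\,2^{j/2})$. So $\limsup|S_n|/a_n=\infty$. □

## References

[1] Alexander, K. S. and Pyke, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance. *Ann. Probab.* **14** 582–597.

[2] Bass, R. F. (1985). Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete* **70** 591–608.

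[3] Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7** 29–54.

[4] Bonnerjee, S. and Karmakar, S. (2026). Strong approximations for dependent random fields. arXiv:2610.38202.

[5] Buchbinder, N., Naor, J. and Schwartz, R. (2013). Simplex partitioning via exponential clocks and the multiway cut problem. *Proc. 45th ACM STOC* 535–544.

[6] Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

[7] Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* **21** 374–400.

[8] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[9] El Machkouri, M. and Reding, L. (2021). On a class of recursive estimators for spatially dependent observations. *Electron. J. Stat.* **15** 4580–4624.

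[10] El Machkouri, M., Volný, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Process. Appl.* **123** 1–14.

[11] Giraudo, D. (2022). Bound on the maximal function associated to the law of the iterated logarithms for Bernoulli random fields. *Stochastics* **94**.

[12] Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory* **40** 1504–1512.

[13] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

[14] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[15] Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35** 299–314.

[16] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

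[17] Pisier, G. (1976). Sur la loi du logarithme itéré dans les espaces de Banach. *Lecture Notes in Math.* **526** 203–210.

[18] Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.

[19] Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3** 211–226.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[21] van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

[22] Volný, D. and Wang, Y. (2014). An invariance principle for stationary random fields under Hannan's condition. *Stochastic Process. Appl.* **124** 4012–4029.

[23] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.
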